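\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\kinf}{\kappa_{\infty,\Gamma}}

\title[A short proof of the boundary synchronisation criterion]
{A Short Proof of the Synchronisation Criterion for the 2D Navier-Stokes
Equations with Partial Tangential Boundary Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

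\keywords{Continuous data assimilation; two-dimensional Navier-Stokes equations;
Navier-slip boundary conditions; boundary feedback; penalisation}
\subjclass[2020]{Primary 35Q30; Secondary 93C20, 35B40, 76D05}

\begin{document}

\begin{abstract}
We consider the two-dimensional Navier-Stokes equations with Navier-slip
boundary conditions on a smooth, bounded, connected domain, nudged by finitely
many measurements of the tangential velocity on a non-empty open part $\Gamma$
of the boundary. The observation operators are uniformly bounded and recover the
$\rL^2(\Gamma)$ norm in the limit of fine resolution. Del Sarto and Priyasad
showed that strong, finely resolved feedback achieves every spectral gap below
that of the problem with a no-slip condition on $\Gamma$, and that this limiting
gap is comparable to the viscosity. They deduced exponential synchronisation for
reference flows whose symmetric gradient is small enough in long-time mean
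square. We give a short proof of both theorems, with the same hypotheses,
threshold and rates. The original proof of the gap estimate uses three
compactness arguments and an auxiliary eigenvalue problem. Ours uses one weak
limit and no auxiliary problem: we send the feedback strength and the resolution
to their limits together, and the limit field yields both the convergence of the
gaps and the positivity of their limit.
\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Boundary data assimilation}
In continuous data assimilation, one reconstructs an unknown trajectory by
running a copy of the model and steering it with the measurements as they
arrive. We are concerned with a planar fluid that is measured only along a piece
of the wall.

Throughout, $\Omega\subset\R^2$ is a smooth, bounded, connected domain, and
$\Gamma\subset\partial\Omega$ is non-empty and relatively open. We fix a
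viscosity $\nu>0$, a friction coefficient $\alpha\geq0$, and a time-independent
force $g\in\rL^2(\Omega;\R^2)$. With $n$ the outer unit normal, we write
\[
z_\tau:=z\cdot n^\perp,\qquad T_\Gamma z:=z_\tau|_\Gamma,\qquad
D(z):=\tfrac12(\nabla z+\nabla z^T).
\]
The flow to be reconstructed solves
\begin{equation}\label{eq:ref}
\left\{
\begin{aligned}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p=g,\quad\nabla\cdot u&=0
&&\text{in }\Omega,\\
u\cdot n=0,\quad(2\nu D(u)n)_\tau+\alpha u_\tau&=0
&&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
with an unknown initial value $u_0$. The data are $y_\delta=P_\delta T_\Gamma u$,
where $P_\delta$ is an observation operator of resolution $\delta>0$. Given a
guess $v_0$ and a feedback strength $\mu>0$, the scheme of Del Sarto and
Priyasad \cite{DP} is
\begin{equation}\label{eq:da}
\left\{
\begin{aligned}
\partial_tv-\nu\Delta v+(v\cdot\nabla)v+\nabla q=g,\quad\nabla\cdot v&=0
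&&\text{in }\Omega,\\
v\cdot n=0,\quad(2\nu D(v)n)_\tau+\alpha v_\tau
+\mu\mathbf 1_\Gamma P_\delta^*(P_\delta T_\Gamma v-y_\delta)&=0
&&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
with $v(0)=v_0$. Their main result is a sufficient condition for the error
$w:=v-u$ to decay exponentially. Our purpose is to give a simpler proof of it.

\subsection{Related works and main contribution}
Nudging with general interior observations was analysed by Azouani, Olson and
Titi \cite{AOT}, building on the theory of determining modes of Foias and Prodi
\cite{FP}. Rodrigues \cite{Rod} constructs observers for semilinear parabolic
equations from sufficiently many interior averages and a sufficiently large
gain. For friction acting on the whole boundary, the passage from the Navier
condition to the no-slip condition is studied in \cite{AACG}.

The closest work is \cite{DP}. It contains the results stated below and the only
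earlier proof of them known to us. The core of that proof is a lower bound for
the spectral gap of the nudged Stokes form, which is reached in four steps.
\begin{enumerate}[(a)]
\item A Korn-Poincar\'e inequality for fields vanishing on $\Gamma$ is proved by
contradiction. It makes the limiting gap positive
\cite[Lemmas A.2 and 3.1]{DP}.
\item An auxiliary problem is introduced in which the whole trace $T_\Gamma z$
is penalised. Its gap is shown to tend to the limiting gap as $\mu\to\infty$
\cite[Lemma 3.2]{DP}.
\item For fixed $\mu$, separate lower and upper estimates show that the true gap
tends to the auxiliary one as $\delta\to0$ \cite[Lemma 3.3]{DP}.
\item The two limits are joined using monotonicity in $\mu$
\cite[Proposition 3.4]{DP}.
\end{enumerate}
Each of (a), (b) and (c) needs a compactness argument of its own.

We replace these steps by Proposition~\ref{prop:limit}, which rests on two
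observations. First, if $\mu\to\infty$ and $\delta\to0$ \emph{together}, the
limit of the feedback term never has to be computed. That term only serves to
place the limit of almost minimisers in $\ker T_\Gamma$, and can then be dropped.
The opposite inequality between the gaps is immediate for all $\mu$ and
$\delta$. Thus the auxiliary problem and steps (c) and (d) disappear. Second, the
limit field is automatically a minimiser of the limiting problem. Positivity of
the limiting gap then just says that this one field is not a rigid motion, and
the compactness argument in (a) disappears too. The proof also applies to
observations for which the limiting form in (c) does not exist, see
Remark~\ref{rem:weaker}.

Taking a limit of unit vectors under a diverging penalty is an old device. It is
the usual proof of Finsler's lemma on pairs of quadratic forms \cite{Fin}; see
Hestenes \cite{Hes} for the Hilbert-space theory, and Gr\"aser \cite{Gra} for
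related coercivity criteria. It is also how step (b) is done in \cite{DP}. Our
contribution is to show that a single use of it, applied directly to the true
feedback, suffices. The passage from the gap to synchronisation is the standard
energy argument, as in \cite{DP}. We give it in full and claim no novelty for
it. No result of \cite{DP} is used, and the only outside tools are the textbook
facts in Appendix~\ref{sec:app}.

\subsection{Main results}
Let $H$ and $V$ be the closures, in $\rL^2(\Omega;\R^2)$ and
$\rH^1(\Omega;\R^2)$ respectively, of the divergence-free fields in
$\rC^\infty(\overline\Omega;\R^2)$ that are tangent to $\partial\Omega$. The
norm $\|\cdot\|$ and the inner product $(\cdot,\cdot)$ are those of
$\rL^2(\Omega)$, and matrices carry the Frobenius norm. We keep the hypothesis
of \cite{DP} on the observations.

\begin{asu}[Dense boundary observations]\label{asu}
For $\delta>0$, the space $Y_\delta$ is a finite-dimensional Hilbert space and
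$P_\delta\colon\rL^2(\Gamma)\to Y_\delta$ is linear, with operator norm at most
a constant $C_P$ independent of $\delta$. For each $f\in\rL^2(\Gamma)$,
\begin{equation}\label{eq:dense}
\lim_{\delta\to0}\|P_\delta f\|_{Y_\delta}=\|f\|_{\rL^2(\Gamma)}.
\end{equation}
\end{asu}

\noindent
The dissipation without and with feedback is described by the bounded,
symmetric, non-negative forms on $V$
\begin{align*}
a_\alpha(z,\varphi)&:=2\nu(D(z),D(\varphi))
+\alpha\int_{\partial\Omega}z_\tau\varphi_\tau\dd\sigma,\\
a_{\mu,\delta}(z,\varphi)&:=a_\alpha(z,\varphi)
+\mu\langle P_\delta T_\Gamma z,P_\delta T_\Gamma\varphi\rangle_{Y_\delta}.
\end{align*}
The limiting gap is
\[
\kinf:=\inf\{a_\alpha(z,z):z\in V,\ \|z\|=1,\ T_\Gamma z=0\}.
\]

\begin{thm}[Feedback-induced coercivity; {\cite[Theorem 1.2]{DP}}]\label{thm:gap}
Let Assumption~\ref{asu} hold.
\begin{enumerate}[(i)]
\item There are $c_\Gamma,C_\Gamma>0$, depending only on $\Omega$ and $\Gamma$,
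such that $c_\Gamma\nu\leq\kinf\leq C_\Gamma\nu$ for all $\nu>0$ and
$\alpha\geq0$.
\item For each $\kappa\in(0,\kinf)$ there are $\mu_0,\delta_0>0$ such that
\[
a_{\mu,\delta}(z,z)\geq\kappa\|z\|^2
\qquad\text{whenever }z\in V,\ \mu\geq\mu_0,\ 0<\delta\leq\delta_0.
\]
\end{enumerate}
\end{thm}

\noindent
To state the criterion, let $C_{\mathrm{Korn}}$ and $C_4$ be constants for which
\eqref{eq:korn} and \eqref{eq:lady} hold, and put
\[
M_u^D:=\limsup_{t\to\infty}\frac1t\int_0^t\|D(u(s))\|^2\dd s,\qquad
\Theta_{\kappa,\nu}:=C_4^2C_{\mathrm{Korn}}\Bigl(\frac1\kappa+\frac1{2\nu}\Bigr).
\]

\begin{thm}[Synchronisation criterion; {\cite[Theorem 1.3]{DP}}]\label{thm:sync}
Let Assumption~\ref{asu} hold, and let $u$ be a weak solution of \eqref{eq:ref}
with $u_0\in H$. Suppose that
\[
0<\kappa<\kinf\qquad\text{and}\qquad\Theta_{\kappa,\nu}M_u^D<\kappa,
\]
and take $\mu_0,\delta_0$ from Theorem~\ref{thm:gap}(ii). Then for each
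$0<\gamma<\frac12(\kappa-\Theta_{\kappa,\nu}M_u^D)$ there is $C>0$ with the
following property. If $\mu\geq\mu_0$, $0<\delta\leq\delta_0$, $v_0\in H$, and
$v$ is a weak solution of \eqref{eq:da} with $y_\delta=P_\delta T_\Gamma u$,
then
\[
\|v(t)-u(t)\|\leq Ce^{-\gamma t}\|v_0-u_0\|\qquad\text{for all }t\geq0.
\]
In particular, $C$ does not depend on $t$, $v_0$, $\mu$ or $\delta$.
\end{thm}

\begin{cor}[Zero forcing; {\cite[Corollary 1.4]{DP}}]\label{cor}
Let Assumption~\ref{asu} hold and let $g=0$. Then $M_u^D=0$ for every weak
solution $u$ of \eqref{eq:ref}, so Theorem~\ref{thm:sync} applies for all
$\nu>0$ and $\kappa\in(0,\kinf)$.
\end{cor}

\noindent
As in \cite{DP}, the thresholds $\mu_0$ and $\delta_0$ are not explicit.
Applications to forced flows can be found in \cite[Section 4]{DP} and are not
repeated here.

\subsection{Organisation of the paper}
Section~\ref{sec:error} defines weak solutions and derives the energy balance
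for the error. Theorem~\ref{thm:gap} is proved in Section~\ref{sec:gap}, and
Theorem~\ref{thm:sync} and its corollary in Section~\ref{sec:sync}.
Appendix~\ref{sec:app} states the classical facts that we use.

\section{Weak formulation and error equation}\label{sec:error}

\subsection{Reference and assimilated systems}
Set $b(z,\varphi,\psi):=\int_\Omega(z\cdot\nabla)\varphi\cdot\psi\dd x$. By weak
solutions of \eqref{eq:ref} and \eqref{eq:da} we mean functions
\[
u,v\in\rC([0,\infty);H)\cap\rL^2_{\mathrm{loc}}([0,\infty);V)
\]
with initial values $u_0,v_0$ such that, for each $\varphi\in V$,
\begin{align*}
\ddt(u,\varphi)+a_\alpha(u,\varphi)+b(u,u,\varphi)&=(g,\varphi),\\
\ddt(v,\varphi)+a_{\mu,\delta}(v,\varphi)+b(v,v,\varphi)
&=(g,\varphi)+\mu\langle y_\delta,P_\delta T_\Gamma\varphi\rangle_{Y_\delta}
\end{align*}
in $\mathcal D'(0,\infty)$. The solutions considered in \cite{DP}, which come
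from the Galerkin method as in \cite{Kel}, belong to this class. Our argument
applies to any pair of weak solutions, so it needs no existence or uniqueness
theorem.

\subsection{Assimilation error and energy balance}
The error feels the reference flow only through its symmetric gradient.

\begin{lem}[Energy balance]\label{lem:energy}
Let $u,v$ be weak solutions with $y_\delta=P_\delta T_\Gamma u$, and let
$w=v-u$. Then $\|w\|^2$ is locally absolutely continuous on $[0,\infty)$, and
\begin{equation}\label{eq:energy}
\frac12\ddt\|w\|^2+a_{\mu,\delta}(w,w)=-\int_\Omega w\cdot D(u)w\dd x
\qquad\text{for a.e. }t>0.
\end{equation}
\end{lem}

\begin{proof}
Subtraction gives
$w'=-a_{\mu,\delta}(w,\cdot)-b(v,v,\cdot)+b(u,u,\cdot)$.
Fields in $V$ are divergence-free and tangent to the boundary, so integration by
parts shows that $b$ is antisymmetric in its last two arguments on $V$. Hence,
by \eqref{eq:lady},
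\[
|b(z,z,\varphi)|=|b(z,\varphi,z)|
\leq C_4\|z\|\,\|z\|_{\rH^1(\Omega)}\|\nabla\varphi\|
\qquad(z,\varphi\in V).
\]
Thus $w'\in\rL^2(0,T;V')$ for every $T>0$, and the chain rule \ref{it:chain}
allows us to test with $w$. Finally,
\[
b(v,v,w)-b(u,u,w)=b(v,w,w)+b(w,u,w)=\int_\Omega w\cdot D(u)w\dd x,
\]
because $b(v,w,w)=0$ and a quadratic form sees only the symmetric part of its
matrix.
\end{proof}

\section{The spectral gap generated by boundary feedback}\label{sec:gap}

\subsection{The joint limit of strong feedback and fine observations}
Write
\[
\kappa_{\mu,\delta}:=\inf\{a_{\mu,\delta}(z,z):z\in V,\ \|z\|=1\},
\]
and fix a field $z_0=\nabla^\perp\psi$ with $\psi\in\rC_c^\infty(\Omega)$ and
$\|z_0\|=1$. The feedback term vanishes on $\ker T_\Gamma$, and $z_0\in V$
vanishes on $\partial\Omega$. Therefore
\begin{equation}\label{eq:upper}
0\leq\kappa_{\mu,\delta}\leq\kinf\leq2\nu\|D(z_0)\|^2
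\qquad\text{for all }\mu,\delta>0.
\end{equation}
The next proof is the only compactness argument in the paper.

\begin{prop}[Joint limit]\label{prop:limit}
Under Assumption~\ref{asu}, there is $z\in V$ with $\|z\|=1$ and $T_\Gamma z=0$
such that
\[
\lim_{(\mu,\delta)\to(\infty,0)}\kappa_{\mu,\delta}=\kinf=a_\alpha(z,z).
\]
\end{prop}

\begin{proof}
Let $\ell$ be the lower limit of $\kappa_{\mu,\delta}$ as
$(\mu,\delta)\to(\infty,0)$. By \eqref{eq:upper}, $\ell\leq\kinf<\infty$. Choose
$\mu_j\to\infty$, $\delta_j\to0$ and $z_j\in V$ with
\[
\|z_j\|=1,\qquad
\ell_j:=a_\alpha(z_j,z_j)+\mu_j\|P_{\delta_j}T_\Gamma z_j\|_{Y_{\delta_j}}^2
\to\ell.
\]
Since $2\nu\|D(z_j)\|^2\leq\ell_j$, Korn's inequality \eqref{eq:korn} bounds
$(z_j)$ in $V$. Pass to a subsequence with $z_j\rightharpoonup z$ in $V$. By
\ref{it:compact}, $\|z\|=1$ and $T_\Gamma z_j\to T_\Gamma z$ in $\rL^2(\Gamma)$.
Now
\begin{equation}\label{eq:key}
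\|P_{\delta_j}T_\Gamma z\|_{Y_{\delta_j}}
\leq C_P\|T_\Gamma z-T_\Gamma z_j\|_{\rL^2(\Gamma)}+\sqrt{\ell_j/\mu_j}\to0,
\end{equation}
so $T_\Gamma z=0$ by \eqref{eq:dense}. Thus $z$ is admissible in the definition
of $\kinf$. The quadratic form $a_\alpha$ is convex and continuous on $V$, hence
weakly lower semicontinuous, and we obtain
\[
\kinf\leq a_\alpha(z,z)\leq\liminf_{j\to\infty}a_\alpha(z_j,z_j)
\leq\ell\leq\kinf.
\]
Equality holds throughout. By \eqref{eq:upper}, the lower limit $\ell=\kinf$ is
a limit.
\end{proof}

\subsection{Feedback-induced coercivity}
Both parts of the first theorem can now be read off.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Part (ii) follows from the limit in Proposition~\ref{prop:limit}, by the
definition of $\kappa_{\mu,\delta}$. The upper bound in (i) is \eqref{eq:upper},
with $C_\Gamma:=2\|D(z_0)\|^2$.

Let $c_\Gamma$ be the value of $\kinf$ for $\nu=1$ and $\alpha=0$. It depends
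only on $\Omega$ and $\Gamma$, and discarding the friction term gives
$\kinf\geq c_\Gamma\nu$ for all $\nu$ and $\alpha$. By
Proposition~\ref{prop:limit} with $\nu=1$ and $\alpha=0$, we have
$c_\Gamma=2\|D(z)\|^2$ for some $z\in V$ with $\|z\|=1$ and $T_\Gamma z=0$.
Suppose that $D(z)=0$. The distributional identity
\[
\partial_i\partial_jz_k
=\partial_iD(z)_{jk}+\partial_jD(z)_{ik}-\partial_kD(z)_{ij}
\]
shows that $z$ is affine on the connected set $\Omega$, so
$z(x)=c+\omega x^\perp$ with $c\in\R^2$ and $\omega\in\R$. Both $z\cdot n$ and
$z_\tau$ vanish a.e.\ on $\Gamma$, so $z$ vanishes at two distinct points. This
forces $\omega=0$ and $c=0$, contrary to $\|z\|=1$. Hence $c_\Gamma>0$.
\end{proof}

\begin{rem}[What is needed from the observations]\label{rem:weaker}
Condition \eqref{eq:dense} enters the paper only to deduce $T_\Gamma z=0$ from
\eqref{eq:key}. Keeping the uniform bound $C_P$, one may therefore replace it in
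all our results by
\[
\liminf_{\delta\to0}\|P_\delta f\|_{Y_\delta}>0
\qquad\text{for every }f\in\rL^2(\Gamma)\setminus\{0\}.
\]
For example, operators satisfying Assumption~\ref{asu} may be multiplied by
arbitrary factors $c_\delta\in[1,2]$. At fixed $\mu$, the forms $a_{\mu,\delta}$
then need not converge as $\delta\to0$.
\end{rem}

\section{Exponential synchronisation}\label{sec:sync}

\subsection{The synchronisation criterion}
It remains to insert the gap into the energy balance.

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
Abbreviate
\[
\Theta:=\Theta_{\kappa,\nu},\qquad E:=\|w\|^2,\qquad
A:=a_{\mu,\delta}(w,w),\qquad S:=\|D(u)\|.
\]
Theorem~\ref{thm:gap}(ii) gives $E\leq A/\kappa$, and $\|D(w)\|^2\leq A/(2\nu)$
by definition. By \eqref{eq:lady} and \eqref{eq:korn},
\[
\|w\|_{\rL^4(\Omega)}^4
\leq C_4^2C_{\mathrm{Korn}}E\bigl(E+\|D(w)\|^2\bigr)\leq\Theta EA.
\]
Applying the inequalities of H\"older and Young in \eqref{eq:energy}, we find
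\[
E'+2A\leq2S\sqrt{\Theta EA}\leq A+\Theta S^2E.
\]
Hence $E'\leq(\Theta S^2-\kappa)E$ almost everywhere, which integrates to
\[
E(t)\leq e^{h(t)}e^{-2\gamma t}E(0),\qquad
h(t):=\Theta\int_0^tS(s)^2\dd s-(\kappa-2\gamma)t.
\]
The function $h$ is continuous on $[0,\infty)$, and
\[
\limsup_{t\to\infty}\frac{h(t)}t=\Theta M_u^D-\kappa+2\gamma<0.
\]
It is therefore bounded above, and we may take
$C:=\exp(\frac12\sup_{t\geq0}h(t))$. None of $v_0$, $\mu$ and $\delta$ occurs in
$h$.
\end{proof}

\subsection{The unforced case}
Without forcing, the reference flow has only finite energy to dissipate.

\begin{proof}[Proof of Corollary~\ref{cor}]
As in Lemma~\ref{lem:energy}, $u'\in\rL^2(0,T;V')$ for every $T>0$. Testing the
equation for $u$ with $u$ gives
\[
4\nu\int_0^t\|D(u)\|^2\dd s\leq2\int_0^ta_\alpha(u,u)\dd s
=\|u_0\|^2-\|u(t)\|^2\leq\|u_0\|^2.
\]
Divide by $t$ and let $t\to\infty$.
\end{proof}

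\appendix
\section{Auxiliary analytical results}\label{sec:app}

We have used four classical facts, valid on any smooth bounded domain
$\Omega\subset\R^2$. All four are also used in \cite{DP}.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Korn's second inequality} \cite[Chapter I, \S2]{OSY}. There is
$C_{\mathrm{Korn}}=C_{\mathrm{Korn}}(\Omega)$ such that
\begin{equation}\label{eq:korn}
\|z\|_{\rH^1(\Omega)}^2\leq C_{\mathrm{Korn}}\bigl(\|z\|^2+\|D(z)\|^2\bigr)
\qquad\text{for }z\in\rH^1(\Omega;\R^2).
\end{equation}

\item \emph{Ladyzhenskaya's inequality} (\cite[Chapter III, Lemma 3.3]{Tem},
combined with a Sobolev extension operator). There is $C_4=C_4(\Omega)$ such
that
\begin{equation}\label{eq:lady}
\|z\|_{\rL^4(\Omega)}^2\leq C_4\|z\|\,\|z\|_{\rH^1(\Omega)}
\qquad\text{for }z\in\rH^1(\Omega;\R^2).
\end{equation}

\item\label{it:compact} \emph{Rellich's theorem and compactness of the trace}
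\cite[Chapter 2]{Nec}. A weakly convergent sequence in $\rH^1(\Omega)$ converges
strongly in $\rL^2(\Omega)$, and its traces converge strongly in
$\rL^2(\partial\Omega)$ to the trace of the limit.

\item\label{it:chain} \emph{The Lions-Magenes chain rule}
\cite[Chapter III, Lemma 1.2]{Tem}. If $z\in\rL^2(0,T;V)$ and
$z'\in\rL^2(0,T;V')$, then $z$ has a representative in $\rC([0,T];H)$. For this
representative, $\|z\|^2$ is absolutely continuous and
$\ddt\|z\|^2=2\langle z',z\rangle_{V',V}$ almost everywhere.
\end{enumerate}

\end{document}
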